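# How Much Is a Majority Example Worth? Margin Adjustment for Classes That Touch

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, the vector-scaling (VS) loss leads to the cost-sensitive SVM (CS-SVM), whose margin ratio $\delta$ moves the decision boundary toward the majority class. Suppose the two classes touch along a hyperplane. The $n_-$ majority examples then locate it far more accurately than the $n_+$ minority examples, and one may hope that a large $\delta$ passes this accuracy on to the minority. We determine how far it does.

First, we fix the dimension $d\ge2$ and any log-concave law for a point $Z$ of the interface. For imbalance ratios $\rho=n_-/n_+$ between a constant and $n_+$, the expected balanced error has order
$$\frac1{(1+\delta)n_+}+\mathbb E\,\frac1{n_++D(Z)\,n_-},$$
where $D$ is the expectile depth. Thus no tuning attains the rate $1/n_-$. The best rate is $(\log\rho)^{1+d/2}/n_-$ for a Gaussian interface, $1/\sqrt{n_+n_-}$ for a polytope, and $\rho^{-2/(d+2)}/n_+$ for a ball.

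Second, for Gaussian data with $1\ll\log\rho\ll d$, we find the error with its exact constant. Optimal tuning removes only one fifth of the SVM's error. Finally, we trace the obstruction to the max-margin limit: a suitably tuned VS-loss avoids it at finite norm.

## 1 Introduction

### 1.1 Motivation and contributions

Reweighting a rare class loses its effect when a linear model is trained to convergence on separable data. Kini, Paraskevas, Oymak and Thrampoulidis [KPOT21] showed that multiplicative logit adjustments keep their effect. They select the CS-SVM, which gives the minority $\delta$ times the margin of the majority.

The remedy looks most promising when the classes touch. Take two adjacent intervals on the line. The SVM threshold lies halfway between the samples, and its balanced error has order $1/n_+$. As $\delta\to\infty$, the threshold moves to the last majority example and the error falls to order $1/n_-$. The minority is classified as accurately as if it were not rare.

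In higher dimensions, however, $\delta$ only translates the SVM hyperplane [KPOT21, Lemma 2]. *Can margin adjustment still lend the majority's sample size to the minority? What determines the gain, and how large must $\delta$ be?* Our contributions are as follows.

- **A depth formula for the balanced error.** We prove matching upper and lower bounds for every $\delta$ and every log-concave interface. A majority example is worth $D(z)$ minority examples, where $z$ is the place at which the minority sample comes closest to the interface (Theorem 1).

- **Geometry-dependent rates and tuning.** The majority rate is unattainable for all $d\ge2$. The best rate, and the margin ratio needed for it, depend on the shape of the interface (Corollary 1).

- **Sharp high-dimensional asymptotics.** For Gaussian data with subexponential imbalance, the error is asymptotic to $\frac{d}{9n_+\log\rho}\big(2+\frac1{1+\delta}\big)$ (Theorem 2). For comparison, a norm-constrained VS-loss has error $O(d/n_-)$ (Proposition 1).

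### 1.2 Connections to related literature

**Margin adjustments.** Class margins are usually chosen by minimizing an upper bound, which gives the rule $\delta=\rho^{1/4}$ of [CWG+19]; see also [CMMZ25]. Sharp analyses concern Gaussian mixtures [KPOT21, LM24, LZZ25, MC25], where the classes overlap and the majority does not reveal the boundary. In worst-case nonparametric label shift, extra majority examples do not improve the minimax rate [CHH22]. In our model they are informative, and the question is whether the CS-SVM uses them.

**Classes that touch.** The closest work is [CAAL23], which uses extreme value theory to compare the SVM with undersampling. It finds errors of order $1/n_+$ for adjacent intervals, and its multivariate results on label imbalance concern the intercept. Our results are driven by the tilt of the hyperplane, which no intercept can repair. Imbalanced Gaussian halfspaces are studied in [PRLB25] through a replica analysis of Gibbs learning.

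**Borrowed ideas.** We use the convex-hull view of the SVM [BB00], the leave-one-out argument [Vap98], and Gordon's inequality as stated in [TOH15]. Expectile depth is studied in [CO21]. Its role here parallels that of floating bodies for random polytopes [BL88]. Proposition 1 draws on two earlier observations. Infinitely imbalanced logistic regression sees the minority only through its mean [Owe07], and linear-programming estimators can converge at rate $1/n$ under one-sided noise [Smi94].

## 2 Problem setup

**Data.** Let $d\ge2$ and $k=d-1$, and write $x=(z,u)\in\mathbb R^k\times\mathbb R$. The label is $y=\operatorname{sign}(u)$. The *interface law* $\nu$ is a log-concave density on $\mathbb R^k$ with mean zero and identity covariance. Class $y$ has a density $p_y$ on $\{yu>0\}$ that satisfies, on that set,
$$\kappa^{-1}\nu(z)\,\mathbf 1[|u|\le1]\ \le\ p_y(z,u)\ \le\ \kappa\,\nu(z)e^{-|u|}.\tag{1}$$
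For example, (1) holds with $\kappa=3$ if $z\sim\nu$ and, independently, $|u|$ is half-normal or uniform on $[0,1]$.

We draw $n_+$ examples from $p_+$ and $n_-=\rho n_+$ from $p_-$, all independently. The classifiers below are equivariant under rigid motions, so they do not use these coordinates.

**Metrics.** The class-conditional errors are $\mathcal R_\pm$, and the balanced error is $\mathcal R_{\rm bal}=(\mathcal R_++\mathcal R_-)/2$.

**Notation.** The constants $c,C>0$ depend only on $\kappa$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $t_\pm=\max(\pm t,0)$, and $Z\sim\nu$. For an affine function $\ell$ on $\mathbb R^k$, set
$$\|\ell\|=\mathbb E|\ell(Z)|,\qquad M(\ell)=\mathbb E\,\ell(Z)_-.$$
Then $\ell(0)=\mathbb E\ell(Z)=\|\ell\|-2M(\ell)$.

### 2.1 Algorithms

**VS-loss.** For $f(x)=\langle w,x\rangle+b$, the loss is $\sum_i\omega_{y_i}\log\big(1+e^{\iota_{y_i}-\Delta_{y_i}y_if(x_i)}\big)$. As in the generalization analysis of [KPOT21], the intercept is unpenalized.

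**CS-SVM.** Minimize the VS-loss over $|w|\le R$ and let $R\to\infty$. The limiting classifier solves
$$\min_{w,b}|w|\quad\text{subject to}\quad f(x_i)\ge\delta\ \text{ if }y_i=+1,\qquad f(x_i)\le-1\ \text{ if }y_i=-1,$$
with $\delta=\Delta_-/\Delta_+$. This is [KPOT21, Theorem 1], whose proof also applies with an intercept. The boundary splits the widest slab between the classes in the ratio $\delta:1$ [KPOT21, Lemma 2]. This description extends to $\delta\in[0,\infty]$, and we write $\mathcal R_{\rm bal}(\delta)$ for the resulting error.

## 3 Insights on the CS-SVM

### 3.1 Why is a large margin ratio not enough?

For intuition, let the classes be two unit squares with the minority on top. Suppose the lowest minority example is at distance $a$ from the left side. Beneath it, the convex hull of the majority sags by about $1/(n_-a)$ and has slope about $1/(n_-a^2)$. The SVM copies this slope, unless the slope exceeds about $1/n_+$, when other minority examples intervene. Averaging the capped slope over $a$ gives $1/\sqrt{n_+n_-}$.

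For a general interface, the role of $a^2$ is played by the *expectile depth*
$$D(z)=\min\big\{M(\ell)/\|\ell\|:\ \ell\not\equiv0\text{ affine},\ \ell(z)\le0\big\}\in[0,\tfrac12].$$
Define
$$\Gamma(\delta)=\frac1{(1+\delta)n_+}+\mathbb E\,\frac1{n_++D(Z)\,n_-}.$$

**Theorem 1 (Balanced error and depth).** *Assume (1), $n_+\ge Cd$ and $2\le\rho\le n_+$. For every $\delta\in[0,\infty]$,*
$$c\,d^{-5}\,\Gamma(\delta)-\frac{Cd^2}{n_-}\ \le\ \mathbb E\,\mathcal R_{\rm bal}(\delta)\ \le\ Cd^3\,\Gamma(\delta).$$
*The lower bound with $\Gamma(\infty)$ also holds for $\mathbb E\inf_\delta\mathcal R_{\rm bal}(\delta)$. Moreover,*
$$\Gamma(\infty)\ge\frac{\log(1+6\rho)}{6n_-}.\tag{2}$$

By (2), the subtracted term is negligible once $\rho\ge\rho_0(d,\kappa)$. In fixed dimension we therefore have $\mathbb E\mathcal R_{\rm bal}(\delta)\asymp\Gamma(\delta)$, uniformly in $\delta$ and $\nu$. The first term of $\Gamma$ is an offset that tuning removes. The second is a tilt that remains even when an oracle picks $\delta$ after seeing the data.

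### 3.2 Rates and optimal tuning

**Corollary 1 (Three geometries).** *Fix $d$, $\kappa$ and one of the interface laws below. Uniformly over $\rho_0\le\rho\le n_+$, the following orders hold.*

| Interface $\nu$ | Best expected balanced error | Smallest $\delta$ attaining this order |
|---|---|---|
| Gaussian | $(\log\rho)^{1+d/2}/n_-$ | $\rho/(\log\rho)^{1+d/2}$ |
| Uniform on any polytope | $1/\sqrt{n_+n_-}$ | $\rho^{1/2}$ |
| Uniform on a ball | $\rho^{-2/(d+2)}/n_+$ | $\rho^{2/(d+2)}$ |

*In the last two cases, no data-dependent change of the SVM intercept improves the order.*

In particular, the rule $\delta=\rho^{1/4}$ loses a power of $\rho$ for Gaussians and polytopes. For balls it is rate-optimal exactly when $d\ge6$.

**Remark 1.** For fixed $\nu$ and $\delta\ge\rho$, the quantity $n_-\mathcal R_{\rm bal}(\delta)$ is bounded in probability (Appendix C). The slower expected rates come from training sets with a shallow minority support vector.

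**Remark 2.** In high dimensions, nearly all interface points are shallow. Let $\nu$ be Gaussian, $\rho=e^{\alpha d}\le n_+$, and $d\to\infty$. Then $n_+\mathbb E\mathcal R_{\rm bal}(\infty)$ is at least $cd^{-5}$ if $0<\alpha<1/2$, and it is exponentially small if $\alpha>1/2$ (Appendix C).

## 4 Generalization in high dimensions and at finite norm

**Learning regime.** Well below the threshold $\rho=e^{d/2}$, the error concentrates and we can compute it exactly.

**Theorem 2 (Sharp asymptotics of CS-SVM).** *Let $p_\pm$ be $\mathcal N(0,I_d)$ conditioned on $\pm u>0$. Suppose $\rho\to\infty$, $\log\rho=o(d)$ and $d=o(n_+\log\rho)$. Then*
$$\sup_{\delta\in[0,\infty]}\left|\frac{n_+\log\rho}{d}\,\mathcal R_{\rm bal}(\delta)-\frac19\Big(2+\frac1{1+\delta}\Big)\right|\xrightarrow{P}0.$$

Thus the majority sample helps only logarithmically. The best margin ratio changes the SVM's constant from $5/18$ to $4/18$.

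**Finite norm.** The CS-SVM with $\delta=\infty$ arises by sending $R\to\infty$ first and $\delta\to\infty$ afterwards. Letting $\delta$ grow faster than $R$ gives a different classifier.

**Proposition 1 (VS-loss before the max-margin limit).** *Assume (1) and $n_+\ge Cd$. Let $f_R$ minimize the VS-loss over $|w|\le R$ and $b\in\mathbb R$, with*
$$\Delta_+=R^{-2},\qquad\omega_+=R^2/(2n_+),\qquad\Delta_-=\omega_-=1,\qquad\iota_\pm=0.$$
*Then $\lim_{R\to\infty}\mathbb E\,\mathcal R_{\rm bal}(f_R)\le Cd/n_-+Ce^{-cn_+}$.*

Freeze these hyperparameters at a large finite $R$, and let $\rho\le n_+$. The constrained path of this one loss passes through a classifier with expected error $O(d/n_-)$, and it ends at the CS-SVM. In the regime of Theorem 2, following the path to its end multiplies the error by at least order $\rho/\log\rho$, although the labels are noiseless.

## 5 Concluding remarks

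A margin ratio removes the offset caused by imbalance, but it leaves a tilt whose size is set by depth. Our theory is limited to linear models and a flat, noiseless interface. The powers of $d$ in Theorem 1 are not optimized, and Theorem 2 gives no rate of convergence. It would be interesting to find the corresponding notion of depth for kernel classifiers and curved interfaces.

## Organization of the supplementary material

Appendix A collects preliminary facts. Appendix B proves Theorem 1, and Appendix C derives its consequences. Appendices D and E prove Theorem 2 and Proposition 1.

## A Preliminaries

### A.1 Log-concave measures

**(F1)** By Borell's lemma [BGVV14], $\ell(Z)$ has subexponential norm at most $C\|\ell\|$. Hence $\ell(0)^2+|\nabla\ell|^2=\mathbb E\ell^2\le C\|\ell\|^2$, and $|\ell(z)|\le C\|\ell\|(1+|z|)$. By the Paley–Zygmund inequality, $M(\ell)\ge a\|\ell\|>0$ implies $\nu(\ell<-a\|\ell\|/2)\ge ca^2$.

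**(F2)** We have $M(\ell)\le6\|\ell\|\,\nu(\ell<0)$ and $\mathbb E\ell_-^2\le12\|\ell\|M(\ell)$.

Indeed, $X=-\ell(Z)$ is log-concave, so $\mathbb E[X-t\mid X>t]$ is nonincreasing in $t$. At $t=-2\|\ell\|$ it is at most $6\|\ell\|$, by Markov's inequality. Thus $\mathbb E(X-t)_+\le6\|\ell\|\,\mathbb P(X>t)$ for $t\ge0$. Take $t=0$ for the first claim and integrate over $t$ for the second.

**(F3)** We have $\sup\nu\le e^k\nu(0)$ [Fra97].

**(F4)** Lipschitz functions satisfy $\operatorname{Var}\psi(Z)\le Cd\,\mathbb E|\nabla\psi(Z)|^2$ [Bob99].

Write $\mathcal R_\pm(\ell)$ for the errors of the classifier $\operatorname{sign}(u-\ell(z))$. From (1), (F1) and $\min(t,1)\ge t-t^2$,
$$\kappa^{-1}\big(\mathbb E\ell_\pm-C\|\ell\|^2\big)\le\mathcal R_\pm(\ell)\le\kappa\,\mathbb E\ell_\pm.\tag{3}$$

### A.2 The widest slab

Let $q_\pm=(z_\pm,u_\pm)$ be closest points of the convex hulls of the two classes. The difference $q_+-q_-$ is unique and is normal to the widest separating slab. Since $s:=u_+-u_->0$, this slab has the form $\{h(z)\le u\le h(z)+W\}$ with $h$ affine. The point $q_-$ lies on its lower face and $q_+$ on its upper face. The CS-SVM boundary is the graph of
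$$h_\delta=h+\frac{W}{1+\delta}.$$
From $q_+-q_-=s(-\nabla h,1)$ we get
$$z_-=z_++s\nabla h,\qquad W=s(1+|\nabla h|^2)\ge s,\qquad h(z_+)\le h(z_-)=u_-<0.\tag{4}$$

**Lemma 1.** *Suppose $m$ of the majority examples are i.i.d. from $p_-$, and all other examples are fixed. Then $\mathbb E\mathcal R_-(h)\le(d+1)/(m+1)$.*

*Proof.* Draw $m+1$ examples instead. The point $q_-$ is a convex combination of at most $d+1$ majority examples. Deleting any other majority example leaves $h$ unchanged, and that example is not above the graph of $h$. So there are at most $d+1$ leave-one-out errors. Exchangeability gives the claim. ∎

### A.3 A crude bound

Call the minority sample, together with the first $n_+$ majority examples, the *pilot sample*. Let $A$ be the supremum of $\|\ell\|$ over all $\ell$ whose graph has the pilot minority weakly above it and the pilot majority weakly below it. Then $\|h_\delta\|\le A$ for all $\delta$, and $W\le2A$.

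**Lemma 2.** *For $Cd/n_+\le r\le1$, we have $\mathbb P(A>r)\le Ce^{-cn_+r}$. Hence $\mathbb E\min(A,1)^j\le(Cd/n_+)^j$ for $j=1,2,3$. The same holds if one minority example is omitted.*

*Proof.* Except with probability $Ce^{-cn_+r}$, each class has at least $cn_+r$ pilot examples with $|u|\le r/4$. Conditionally, their $z$-coordinates are i.i.d. with density at least $\kappa^{-2}\nu$. By the VC inequality, with the same order of failure probability, each class then has such a coordinate in every halfspace of $\nu$-mass at least a fixed $c$.

If $\|\ell\|>r$, then (F1) shows that $\{\ell>r/4\}$ or $\{\ell<-r/4\}$ has mass at least $c$. So $\ell$ fails to separate the pilot sample. Integrating the tail gives the moments. ∎

## B Proof of Theorem 1

Define the sublinear functional $N(\ell)=n_+\|\ell\|+n_-M(\ell)$, and set
$$G(z)=\frac1{n_++n_-D(z)}=\max\{\|\ell\|:N(\ell)\le1,\ \ell(z)\le0\}.$$
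Then $\Gamma(\infty)=\mathbb EG(Z)$ and $1/n_-\le G\le1/n_+$.

Let $\Omega=\{A\le1\}$. Since $n_-\le n_+^2$, Lemma 2 gives $\mathbb P(\Omega^c)\le Ce^{-cn_+}\le C/n_-$. By (3) and Lemma 1 with $m=n_--n_+\ge n_-/2$,
$$\mathbb E[N(h)\mid\text{pilot}]\le C\big(d+n_+^2A^2\big)\ \text{ on }\Omega,\qquad\mathbb E[M(h)+A^2;\Omega]\le Cd^2/n_-.\tag{5}$$

### B.1 Upper bound

The point $q_+$ is a convex combination of minority examples on the upper face. By (4), one of them has $h(z_i)<0$. For this example, $u_i<W\le2A$ and $\|h\|\le N(h)G(z_i)$. Therefore
$$\|h\|\le N(h)\sum_{i:y_i=+1}\mathbf 1[u_i<2A]\,G(z_i).\tag{6}$$

Let $A_i$ be the minimum of $1$ and the value of $A$ computed without example $i$. It is independent of $x_i$, and $A\le A_i$ on $\Omega$. Condition on the pilot sample in (6), apply (5), and integrate over $x_i$ using (1). This gives
$$\mathbb E[\|h\|;\Omega]\le Cn_+\,\mathbb E\big[(d+n_+^2A_i^2)A_i\big]\,\mathbb EG\le Cd^3\,\mathbb EG.$$
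By (3), $\mathcal R_{\rm bal}(\delta)\le\kappa\big(\|h\|+2A/(1+\delta)\big)$. Take expectations on $\Omega$ and add $\mathbb P(\Omega^c)\le C\,\mathbb EG$ to obtain the upper bound.

### B.2 A hyperplane that dips must tilt

Let
$$F(z)=\max\{-\ell(z):N(\ell)\le1\}.$$
This measures how far the majority hull is likely to sag at $z$. Constant functions show that $F\ge1/(n_++n_-)$. The following deterministic lemma is the main step of the lower bound.

**Lemma 3.** *If an affine function $h$ satisfies $h(z)\le-\beta F(z)$ for some $\beta>0$, then $G(z)\le Cd\,\beta^{-2}N(h)\|h\|$.*

*Proof.* By scaling, assume $\beta=1$, so that $N(h)\ge1$. We may assume $n_+\|h\|<1/4$, since otherwise $G(z)\le4\|h\|$. Let $\ell$ attain $G(z)$.

*Step 1: a wedge carries substantial mass.* The function $g=h+\ell/4$ has $g(z)\le-F(z)$, so $N(g)\ge1$. Let $V=\{|\ell|<4h_-\}$. Checking the cases $\ell\ge4h_-$, $\ell\le-4h_-$ and $V$ gives the pointwise bound
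$$g_-\le\ell_-/2+h_-\mathbf 1_V.$$
Hence $1\le n_+\|h\|+N(\ell)/2+n_-\mathbb E[h_-;V]$, which implies
$$\mathbb E[h_-;V]\ge\frac1{4n_-}.\tag{7}$$

*Step 2: a dilation inequality.* Log-concavity and (F3) give $\nu((1-t)x)\ge e^{-kt}\nu(x)$ for $0<t<1$. For $\varphi\ge0$, a change of variables yields
$$\mathbb E\varphi((1-t)Z)\le e^{kt}(1-t)^{-k}\,\mathbb E\varphi(Z).$$
If $\varphi$ is $C^1$ with a gradient of linear growth, differentiating at $t=0$ gives
$$-\mathbb E\langle Z,\nabla\varphi(Z)\rangle\le2k\,\mathbb E\varphi(Z).\tag{8}$$

*Step 3: a test function for the wedge.* Set $\Phi(a,b)=a^2\big(\frac\pi2+\arctan\frac ba\big)$ for $a>0$, and $\Phi=0$ for $a\le0$. This function is $C^1$ and positively homogeneous of degree two. It satisfies
$$0\le\Phi\le\pi a_+^2,\qquad|\partial_a\Phi|\le7a_+,\qquad\partial_b\Phi\ge\tfrac1{17}a_+\mathbf 1[|b|<4a].$$
For $\varphi=\Phi(-h,\ell)$, Euler's identity gives
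$$\langle Z,\nabla\varphi(Z)\rangle=2\Phi+h(0)\,\partial_a\Phi-\ell(0)\,\partial_b\Phi.$$
Substituting in (8) and using (F2),
$$\ell(0)\,\mathbb E\,\partial_b\Phi\le2\pi d\,\mathbb Eh_-^2+7\|h\|M(h)\le Cd\,\|h\|M(h).$$
By (7), $\mathbb E\,\partial_b\Phi\ge1/(68n_-)$, so $\ell(0)\le Cd\,N(h)\|h\|$. Finally, $G(z)=\ell(0)+2M(\ell)$, and (7) gives $2M(\ell)\le2/n_-\le8\|h\|$. ∎

We also need to discard very remote points.

**Lemma 4.** *For a suitable $C$, the set $T=\{F\le C\sqrt d/n_+\}$ satisfies $\mathbb E[G;T]\ge\mathbb EG/5$.*

*Proof.* Let $U=\{F>1/n_+\}$. For $z\in U$, let $\ell$ attain $F(z)$ and put $\ell'=\ell+1/n_+$. Then $\ell'(z)<0$, $N(\ell')\le2$, and $\|\ell'\|\ge1/n_+-M(\ell)\ge1/(2n_+)$. So $G\ge1/(4n_+)$ on $U$.

By (F1), the function $\psi=(n_+F-1)_+$ is $C$-Lipschitz and at most $C(1+|z|)$. We claim that $\mathbb E\psi^2\le Cd\,\nu(U)$. This is immediate if $\nu(U)\ge1/2$. Otherwise, Cauchy–Schwarz gives $\mathbb E\psi^2\le2\operatorname{Var}\psi$, and the claim follows from (F4) because $\nabla\psi=0$ almost everywhere off $U$.

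Markov's inequality now gives $\nu(T^c)\le\nu(U)/2$. Thus
$$\mathbb E[G;T^c]\le\nu(U\cap T)/n_+\le4\,\mathbb E[G;T].\qquad∎$$

### B.3 Lower bound

Put $r=1/(4\kappa\sqrt d\,n_+)$. Condition on one minority example being $(z,u)$, with $z\in T$ and $u\le r/4$. Let $\ell$ attain $F(z)$, and set $c_1=e^{-2\kappa}$. Consider three events.

1. Every other minority example has $u_i>r(1+|z_i|)$. By (1) and a union bound, this has probability at least $1/2$.
2. No majority example is above the graph of $\ell$. By (3), this has probability at least $(1-\kappa/n_-)^{n_-}\ge c_1$, independently of the other minority examples.
3. We have $\mathcal R_-(h)\le2(d+1)/(c_1n_-)$. Given the minority sample, this fails with probability at most $c_1/2$, by Lemma 1.

All three hold with probability at least $c_1/4$. We show that they imply
$$\|h\|\ge c\,d^{-4}G(z).\tag{9}$$

Since $G\le1/n_+$, we may assume $\|h\|\le c_2r$ for a small constant $c_2$. Then (F1) gives $|h(z_i)|\le r(1+|z_i|)/2$ for all $i$. Event 3 and (3) give $N(h)\le Cd$. There are two cases.

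*Case $W\ge r/2$.* Here $h(z)\le u-W\le-r/4\le-(c/d)F(z)$, because $z\in T$.

*Case $W<r/2$.* By event 1, no other minority example lies on the upper face, so $z_+=z$. By event 2, $q_-$ is not above the graph of $\ell$. The quantities $s$, $|\nabla h|$ and $|\nabla\ell|$ are all at most $C/n_+$. So (4) gives
$$h(z)\le h(z_-)\le\ell(z_-)=-F(z)+s\langle\nabla\ell,\nabla h\rangle\le-F(z)+Cn_+^{-3}\le-F(z)/2.$$
The last step uses $F\ge1/(2n_+^2)$.

In both cases, Lemma 3 with $\beta=c/d$ proves (9).

The events just described are disjoint for different choices of the distinguished example. Summing over the $n_+$ choices and using (1) and Lemma 4,
$$\mathbb E\min(\|h\|,1/n_+)\ge c\,n_+r\,d^{-4}\,\mathbb E[G;T]\ge c\,d^{-5}\,\mathbb EG.$$
Consequently,
$$\mathbb E[\|h\|;\Omega]\ge c\,d^{-5}\,\Gamma(\infty)-C/n_-.\tag{10}$$

Next, (4) shows that $W$ exceeds the smallest minority coordinate $u_i$. That coordinate is at least $1/(2\kappa n_+)$ with probability at least $1/2$. Hence $\mathbb E[W;\Omega]\ge c/n_+$.

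On $\Omega$, inequality (3) and $\mathbb E(h_\delta)_+\ge h_\delta(0)$ give, for all $\delta$ simultaneously,
$$2\kappa\,\mathcal R_{\rm bal}(\delta)\ge\|h\|+\frac W{1+\delta}-2M(h)-CA^2.$$
Together with (5) and (10), this proves both lower bounds.

Finally, apply (F2) to $\ell(x)=z_1-x_1$. It gives $D(z)\le6\,\mathbb P(Z_1>z_1)$. At a random $z\sim\nu$, this tail probability is uniform on $[0,1]$. So $n_-\Gamma(\infty)\ge\int_0^1\rho\,(1+6\rho t)^{-1}dt$, which is (2). ∎

## C Proofs of Corollary 1 and the remarks

We evaluate $n_+\Gamma(\infty)=\mathbb E(1+\rho D(Z))^{-1}$. Except in Remark 2, implied constants may depend on $\nu$. The last column of the table follows by comparing the two terms of $\Gamma$.

Adding a positive constant to $\ell$ cannot increase $M(\ell)/\|\ell\|$. So in the definition of $D(z)$ we may take $\ell(z)=0$. For rotation-invariant $\nu$, the same monotonicity gives
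$$D(z)=\frac{\mathbb E(Z_1-|z|)_+}{\mathbb E\big|Z_1-|z|\big|}.$$

**Gaussian.** Here $D(z)\asymp e^{-|z|^2/2}(1+|z|)^{-3}$, with absolute constants. Define $r_*\asymp\sqrt{\log\rho}$ by $\rho e^{-r_*^2/2}=(1+r_*)^3$. The region $|z|\le r_*$ contributes order
$$\rho^{-1}\int_0^{r_*}(1+r)^3r^{k-1}dr\asymp r_*^{d+2}/\rho.$$
Its complement has probability $O(r_*^{d}/\rho)$.

**Ball.** Rescale the radius to one, which does not affect depth. The density of $Z_1$ is proportional to $(1-t^2)^{(k-1)/2}$. Integrating twice gives $D(z)\asymp(1-|z|)^{(d+2)/2}$. The expectation therefore has order
$$\int_0^1\frac{da}{1+\rho a^{(d+2)/2}}\asymp\rho^{-2/(d+2)}.$$

**Polytope.** Points within distance $a$ of a fixed facet have total mass $\gtrsim a$ and depth $\lesssim a^2$. Taking $a=\rho^{-1/2}$ gives the lower bound.

For the upper bound, triangulate the polytope. Let $z$ have barycentric coordinates $a_0,\dots,a_k$ in its simplex, with $a_0$ largest. In these coordinates, the box $\{|a_j'-a_j|\le a_j/k,\ j\ge1\}$ lies in the simplex. Integrating $\ell_-$ over this box, for $\ell(z)=0$, gives
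$$D(z)\gtrsim\Big(\min_{j\ge1}a_j\Big)\prod_{j\ge1}a_j.$$
Hence $(1+\rho D)^{-1}\lesssim\sum_{j}(1+\rho a_j^2\prod_{i\ne j}a_i)^{-1}$, with indices in $\{1,\dots,k\}$. Integrating the $j$th term over $a_j$ gives at most $\frac\pi2(\rho\prod_{i\ne j}a_i)^{-1/2}$. The remaining integral is $O(\rho^{-1/2})$.

**Arbitrary intercepts.** On $\Omega$, (1) and (F1) give, for every real $b$,
$$\mathcal R_{\rm bal}(h+b)\gtrsim\min(1,\|h+b\|)\gtrsim|\nabla h|.$$
If $\nu$ has bounded support, then $h(z_-)<0$ implies $\|h\|=h(0)+2M(h)\lesssim|\nabla h|+M(h)$. Now apply (5) and (10).

**Remark 1.** By Lemma 2 and (5), both $n_+A$ and $N(h)$ are bounded in probability. For fixed $K$, the expected number of minority examples with $u_i\le K/n_+$ and $D(z_i)\le\eta$ is at most $\kappa K\nu(D\le\eta)$. This tends to zero with $\eta$, since $D>0$ in the interior of the support. So the example used in Section B.1 gives $n_-\|h\|=O_P(1)$. Also $W/(1+\delta)=O_P(1/n_-)$.

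**Remark 2.** Combine the Gaussian formula for $D$ with $\mathbb P\big(\big||Z|^2-k\big|>\eta k\big)\le2e^{-c\eta^2k}$, for small $\eta$. Then $n_+\Gamma(\infty)$ tends to one if $\alpha<1/2$, and decays exponentially if $\alpha>1/2$. Apply Theorem 1. ∎

## D Proof of Theorem 2

Let $p_0=\sqrt{2/\pi}$ be the density of $|u|$ at zero, which is also its maximum. Set
$$t=\sqrt{2\log\rho},\qquad m=d/t^2,\qquad\varepsilon=m/(p_0n_+).$$
The assumptions give $t\to\infty$, $m\to\infty$ and $\varepsilon\to0$. Write the two faces of the slab as
$$h(z)=\varepsilon\Big(B+\frac St\langle\theta,z\rangle\Big),\qquad h(z)+W=\varepsilon\Big(B'+\frac St\langle\theta,z\rangle\Big),$$
with $|\theta|=1$ and $S\ge0$. We will show that $(S,B,B')\xrightarrow{P}(8/9,\,8/9,\,4/3)$.

**Step 1: a wide slab exists.** Fix $b\in(8/9,4/3)$ and put $\sigma=8\varepsilon/(9t)$. We seek $|v|\le1$ such that the minority lies above $\varepsilon b+\sigma\langle v,z\rangle$ and the majority lies below $\sigma t+\sigma\langle v,z\rangle$.

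These constraints read $Hv\ge a$. The matrix $H$ has rows $-y_iz_i$, so it is standard Gaussian. The vector $a$ is independent of $H$, with entries
$$a_i=\tfrac98bt-|u_i|/\sigma\quad(y_i=+1),\qquad a_i=-t-|u_i|/\sigma\quad(y_i=-1).$$

If the constraints are infeasible, separation gives a unit vector $\lambda\ge0$ with $|H^\top\lambda|<\langle\lambda,a\rangle$. Let $\xi\in\mathbb R^k$ and $\zeta\in\mathbb R^{n_++n_-}$ be independent standard Gaussian vectors. Gordon's inequality [TOH15, Theorem 3], over unit vectors $\lambda\ge0$ and unit vectors $v$, states that
$$\mathbb P\Big(\min_\lambda\max_v\langle\lambda,Hv-a\rangle<0\Big)\le2\,\mathbb P\Big(\min_\lambda\max_v\big[\langle\xi,v\rangle-\langle\lambda,a+\zeta\rangle\big]\le0\Big).$$
The right side is at most $2\,\mathbb P\big(|\xi|\le|(a+\zeta)_+|\big)$.

Put $\psi_j(x)=\mathbb E(x+\zeta_1)_+^j$. Bounding the density of $|u|$ by $p_0$ and integrating,
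$$\sum_i\mathbb E(a_i+\zeta_i)_+^j\le\frac{8d}{9(j+1)t^3}\Big[\psi_{j+1}\big(\tfrac98bt\big)+\rho\,\psi_{j+1}(-t)\Big].$$
We have $\psi_j(x)\sim x^j$ as $x\to\infty$, and $\rho\,\psi_j(-t)=O(1)$. So the bound is $\big((3b/4)^3+o(1)\big)d$ for $j=2$, and it is $O(dt^2)=o(d^2)$ for $j=4$.

By Chebyshev's inequality, $|(a+\zeta)_+|<|\xi|$ with probability tending to one. The resulting slab has Euclidean width at least $\varepsilon(b-8/9)/\sqrt{1+\sigma^2}$. Since $W$ is at least the Euclidean width of the widest slab, letting $b\uparrow4/3$ gives
$$B'-B\ge4/9-o_P(1).\tag{11}$$

**Step 2: the majority constraint.** Lemma 1 gives $\mathcal R_-(h)=O_P(d/n_-)=O_P(\varepsilon t^2/\rho)$. Restricting to test points with $|u|<\varepsilon/t$ gives
$$\mathcal R_-(h)\ge c\,\frac\varepsilon t\,\mathbb P_\zeta(S\zeta_1>Bt+1).$$
The last probability is therefore $O_P(t^3e^{-t^2/2})$. By the Gaussian tail estimate,
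$$B\ge(1-o_P(1))S-1/t.\tag{12}$$

**Step 3: the minority constraint.** Let $I$ index the minority examples with $u_i<4\varepsilon$. This set is independent of the $z_i$, and it has size $(4+o_P(1))m=o_P(d)$. So the matrix with rows $z_i$, $i\in I$, has operator norm $(1+o_P(1))\sqrt d$.

Separation implies $(B'-u_i/\varepsilon)_+\le(S/t)|\langle\theta,z_i\rangle|$. Squaring and summing,
$$L(B')\le(1+o_P(1))S^2,\qquad\text{where }L(x)=\frac1m\sum_{i\in I}(x-u_i/\varepsilon)_+^2.\tag{13}$$
By Chebyshev's inequality and monotonicity, $L(x)\to x^3/3$ in probability, uniformly on $[0,4]$.

If $B'>4$, then $L(B')\ge(B'/4)^2L(4)$. With probability tending to one, (13) then forces $B'\le0.9S$, which contradicts (11) and (12). Hence, with probability tending to one, $0<B'\le4$ and $S\le5$. On this event, (13) gives $B'\le(3S^2)^{1/3}+o_P(1)$.

**Step 4: conclusion.** Combining the three steps,
$$4/9-o_P(1)\le B'-B\le(3S^2)^{1/3}-S+o_P(1).$$
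The function $(3S^2)^{1/3}-S$ has maximum $4/9$, attained only at $S=8/9$. So $S\to8/9$. The three inequalities then force $B\to8/9$ and $B'\to4/3$.

Since $S/t\to0$ and $\varepsilon\to0$, we obtain, uniformly in $\delta$,
$$\mathcal R_+(h_\delta)=p_0\varepsilon\Big(\frac89+\frac4{9(1+\delta)}+o_P(1)\Big),\qquad\mathcal R_-(h_\delta)\le\mathcal R_-(h)=o_P(\varepsilon).$$
Substituting $p_0\varepsilon=d/(2n_+\log\rho)$ completes the proof. ∎

## E Proof of Proposition 1

Write $f=Rg$, where $g(x)=\langle w,x\rangle+b$ now has $|w|\le1$. Divide the loss by $R$ and subtract $(R/2)\log2$. As $R\to\infty$, the resulting convex functions converge pointwise, and hence locally uniformly, to
$$-\tfrac14g(\bar x)+\sum_{j:y_j=-1}g(x_j)_+.$$
Here $\bar x=(\bar z,\bar u)$ is the minority sample mean.

For given $w$, the unique optimal intercept is $b=-\max_j\langle w,x_j\rangle$, with the maximum over majority examples. The unique optimal $w$ is then the unit vector pointing to $\bar x$ from its nearest point in the majority hull. By convexity and uniqueness, the minimizers converge to this pair.

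The limiting boundary is thus the lower face $h$ of Section A.2, with the minority sample replaced by $\{\bar x\}$. By bounded convergence, it suffices to bound $\mathbb E\mathcal R_{\rm bal}(h)$.

Equation (4) gives $h(\bar z)<0$. By (1), the $z$-marginal of $p_+$ lies between $\kappa^{-1}\nu$ and $\kappa\nu$. Its mean $\mu$ therefore satisfies
$$\kappa^{-1}\|h\|-2\kappa M(h)\le h(\mu)\le C\|h\|\,|\bar z-\mu|.$$
This marginal is subexponential by (F1). Since $n_+\ge Cd$, Bernstein's inequality on a $1/2$-net of the sphere shows that $|\bar z-\mu|$ is at most a small constant, except with probability $Ce^{-cn_+}$.

Outside that exceptional event, $M(h)\ge c\|h\|$. Then (F1), (1) and (3) give
$$\mathcal R_-(h)\ge c\min(1,\|h\|)\ge c\,\mathcal R_+(h).$$
Lemma 1 bounds $\mathbb E\mathcal R_-(h)$ by $(d+1)/n_-$, which finishes the proof. ∎
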